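# On the length of the Newton method with exact line search for linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dias and Smirnov proved that a damped Newton method solves a generic consistent system of linear inequalities in $R^n$ in finitely many iterations. We replace their step-length by exact line search on $[0,1]$, taking the shortest optimal step, and continue the iteration transfinitely by passing to limits. For $n\le3$ the method still converges to a solution. For $n\ge4$ it converges to a non-solution on an open set of data, and the least upper bound for the number of iterations is exactly the ordinal $\omega^{\lfloor n/2\rfloor}$. For arbitrary consistent systems, with the Newton direction defined by the contingent derivative, the least upper bound is $\omega^n$ for $n\ge2$. If the normals have unit length, it is $\omega^{n-1}$ for $n\ge3$.

*Key words:* Newton's method, Linear inequalities, Exact line search, Transfinite iteration

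*MSC:* 49J53, 65K15, 90C05

## 1. Introduction

A system of linear inequalities

$$r_i(x)=\langle a_i,x\rangle-b_i\le0,\quad i=\overline{1,m},\quad x\in R^n,\tag{1}$$

is equivalent to the inclusion $0\in F(x)=[v(x),+\infty[$, where $v=\max_i r_i$. The set-valued Newton method of Dias and Smirnov [5] computes

$$x^{k+1}=x^k+t^k\bar x^k,\tag{2}$$

where $\bar x^k$ is the least-norm solution of a linearized inclusion. Two linearizations occur in [5]. The contingent derivative of $F$ gives the steepest descent direction of $v$; we call this rule (D). For generic systems, [5, Sec. 6] uses a direction along which the largest residuals decrease at equal rates; we call this rule (E).

By [5, Theorem 6.2], rule (E) solves a generic consistent system in finitely many iterations if each step stops as soon as a new residual catches up with the largest ones. For the general method, [5, (22)] proposes instead the exact line search

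$$d(0,F(x^k+t^k\bar x^k))=\min_{t\in[0,1]}d(0,F(x^k+t\bar x^k)).\tag{3}$$

We determine what remains of finite termination under (3), with the least minimizer taken in case of a tie.

The iterates may converge to a point that does not solve (1). One can then restart from the limit and continue through the ordinals, as is done with other step-lengths in the proof of [5, Theorem 3.1]. For a consistent system a solution is reached at some ordinal $\ell$, the *length* of the run. We find the least upper bound of $\ell$ in three cases.

| Consistent systems in $R^n$ | Rule | Least upper bound of $\ell$ |
|---|---|---|
| generic, $n\ge4$ | (E) | $\omega^{\lfloor n/2\rfloor}$ |
| with unit normals, $n\ge3$ | (D) | $\omega^{n-1}$ |
| arbitrary, $n\ge2$ | (D) | $\omega^{n}$ |

None of these bounds is attained. For generic systems with $n\le3$, rule (E) gives $\ell\le\omega$.

The examples for the first row fill open sets of systems and initial points, so no stronger genericity hypothesis can exclude them. Bad conditioning is not needed either. For odd $n\ge5$ there are square systems, with matrices arbitrarily close to orthogonal, for which $\ell>\omega^{(n-3)/2}$. The proof of [5, Theorem 6.2] shows that its step-length solves these same systems in at most $n$ iterations.

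It is classical that steepest descent with exact line search can converge to a non-optimal point of a convex function [4, 8]. A polyhedral example in the plane is given in [6, Sec. VIII.2.2], and it starts our induction in Sec. 6. It has one stall, at a point where four linear pieces meet, so it is not generic. Complexity questions for the set-valued Newton method are considered in [7].

Among published results, the closest to ours that we know is that of Backman and Huynh [2]. They show that the transfinite Ford–Fulkerson algorithm on $m$ arcs has worst-case running time $\omega^{\Theta(m)}$. Their examples need irrational capacities and badly chosen augmenting paths, whereas our open sets contain rational data and our exponents are exact. Nested limits also occur for systems with piecewise constant derivatives [1, 3]. Two ideas used below appear there: bounding the nesting by a local dimension, and repeating a trajectory at shrinking scales by means of an extra variable. In those systems the vector field can be chosen freely, while here one convex function dictates both the directions and the steps.

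Section 2 defines the runs, and Sec. 3 proves the upper bounds. Section 4 explains how to join stalling examples together. The lower bounds are proved in Sec. 5 for generic systems and in Sec. 6 for arbitrary ones.

## 2. Newton directions and transfinite runs

We write $B_n$ for the closed unit ball, $\mathrm{co}$ for the convex hull, and $\mathbf 1$ for the vector of ones. The set of *active* indices at $x$ is $I(x)=\{i\mid r_i(x)=v(x)\}$. Put

$$L(x)=\mathrm{span}\{a_i-a_j\mid i,j\in I(x)\},\qquad \delta(x)=\dim L(x).$$

As in [5], system (1) is *generic* if $\|a_i\|=1$ for all $i$ and the following conditions hold.

- (H1) Any $n$ or fewer normals $a_i$ are linearly independent.
- (H2) Any $n+1$ normals are affinely independent.
- (H3) No $n+1$ residuals vanish at the same point.
- (H4) No $n+2$ residuals take the same value at a point.

For $n\ge2$, generic systems form an open dense subset of the systems with unit normals. For a generic system $\delta(x)=|I(x)|-1$.

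Let (1) be consistent and $v(x)>0$. We write the Newton direction as $\bar x=-v(x)g$.

**Rule (D).** The vector $g$ is the least-norm solution of $\langle a_i,g\rangle\ge1$, $i\in I(x)$. Equivalently, $g=p/\|p\|^2$, where $p$ is the least-norm point of $\mathrm{co}\{a_i\mid i\in I(x)\}$. Here $p\neq0$ because $x$ does not minimize $v$.

**Rule (E),** for generic systems. The vector $g$ is the least-norm solution of $\langle a_i,g\rangle=1$, $i\in J(x)$. If $|I(x)|\le n$, then $J(x)=I(x)$. If $|I(x)|=n+1$, then $J(x)=I(x)\setminus\{l\}$, where $l$ is any active index for which the resulting $g$ satisfies $\langle a_l,g\rangle>0$. Such an index exists for a consistent system by [5, Lemma 6.1].

Under either rule $g$ ranges over a finite set of nonzero vectors. The numbers $\langle a_i,g\rangle$, $i\in I(x)$, are positive, and at least one of them equals $1$. Hence $v(x-\tau g)\ge0$ for $0\le\tau\le v(x)$, and (2), (3) become

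$$x^+=x-\tau g,\qquad \tau=\text{the least minimizer of } v(x-\tau g)\text{ on }[0,v(x)].\tag{4}$$

We have $\tau>0$. The step is *full* if $\tau=v(x)$.

Before the least minimizer, the slopes of $v$ along the step are negative and belong to a finite set. Thus there is a constant $C$, depending only on the normals, such that

$$\tau+\|x^+-x\|\le C\,(v(x)-v(x^+)).\tag{5}$$

A *run* from $x^0$ is defined as follows. While $v(x^\beta)>0$, obtain $x^{\beta+1}=x^\beta-\tau^\beta g^\beta$ from (4). At a limit ordinal $\alpha$ put $x^\alpha=\lim_{\beta\uparrow\alpha}x^\beta$. This limit exists, because (5) and transfinite induction give

$$\|x^\beta-x^\gamma\|\le C(v(x^\beta)-v(x^\gamma)),\qquad \beta<\gamma<\alpha.$$

The values $v(x^\beta)$ strictly decrease, so the run reaches a solution at a countable ordinal $\ell$.

## 3. Upper bounds for the length

**Theorem 3.1.** *Let system (1) be consistent.*

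1. *If $n\ge2$, every (D)-run has $\ell<\omega^n$.*
2. *If $n\ge3$ and all normals have unit length, every (D)-run has $\ell<\omega^{n-1}$.*
3. *If the system is generic, every (E)-run has $\ell\le\omega$ when $n\le3$, and $\ell<\omega^{\lfloor n/2\rfloor}$ when $n\ge4$.*

*Proof.* We first describe a run just before a limit ordinal.

**Lemma 3.2.** *Let $\alpha\le\ell$ be a limit ordinal and $z=x^\alpha$. For all sufficiently large $\beta<\alpha$:*

*(i) $I(x^\beta)\subset I(z)$ and $\delta(x^\beta)<\delta(z)$;*

*(ii) if $v(z)>0$, there are $i,j\in I(x^{\beta+1})$ with $\langle a_i,g^\beta\rangle>0\ge\langle a_j,g^\beta\rangle$;*

*(iii) if $v(z)>0$ and $g^\beta\perp L(x^\beta)$, then $\delta(x^\beta)\le\delta(z)-2$.*

*Proof.* By continuity, $I(x^\beta)\subset I(z)$ for large $\beta$. At the end of a step that is not full, the left derivative of $v$ along the step is negative and the right derivative is nonnegative. Such a step therefore has indices $i,j$ as in (ii). If $v(z)>0$, the steps are eventually not full, since $\tau^\beta\to0$ by (5). This proves (ii).

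Next, $I(x^\beta)\ne I(z)$ for large $\beta$. If the step is not full, the index $j$ belongs to $I(z)\setminus I(x^\beta)$. If it is full, then $v(z)=0$. In that case $I(x^\beta)=I(z)$ would give $\langle a_i,g^\beta\rangle\ge1$ for all $i\in I(z)$; for rule (E) this uses $|I(z)|\le n$, which follows from (H3). Since $I(x^{\beta+1})\subset I(z)$, we would get $v(x^{\beta+1})\le0$, although $\beta+1<\ell$.

For $i,j\in I(z)$ we have $r_i(x)-r_j(x)=\langle a_i-a_j,x-z\rangle$. Hence, for large $\beta$,

$$x^\beta-z\perp L(x^\beta),\qquad x^\beta-z\not\perp L(z).\tag{6}$$

This proves (i).

Suppose that (iii) fails, so that $L(x^\beta)$ has codimension one in $L(z)$. Take $i,j$ from (ii). The vector $a_i-a_j\in L(z)$ is not orthogonal to $g^\beta$, so it spans $L(z)$ together with $L(x^\beta)$. But $x^{\beta+1}-z=x^\beta-z-\tau^\beta g^\beta$ is orthogonal to both $L(x^\beta)$ and $a_i-a_j$. This contradicts (6) at $\beta+1$. □

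**Lemma 3.3.** *Let $\alpha=\omega^k\gamma<\ell$, where $k\ge1$ is an integer and $\gamma\ge1$. In the three cases of the theorem, for any $n$, the dimension $\delta(x^\alpha)$ is at least $k+1$, $k+2$ and $2k+2$, respectively.*

*Proof.* Put $z=x^\alpha$, and consider only large $\beta<\alpha$. Under rule (E), (i) gives $|I(x^\beta)|\le n$. Thus $g^\beta\perp L(x^\beta)$, and (iii) applies.

If $k\ge2$, the nonzero multiples of $\omega^{k-1}$ are cofinal in $\alpha$. The induction step therefore follows from (i) in cases 1 and 2, and from (iii) in case 3. It remains to treat $k=1$.

By (ii), $\delta(x^\beta)\ge1$ at successor ordinals $\beta$. Hence $\delta(z)\ge2$, which settles case 1.

In case 2, suppose that $\delta(z)=2$. Then $\delta(x^\beta)=1$ at successors. A line meets the unit sphere in at most two points, so the active normals take exactly two values $a,a'$. The vector $g^\beta$ is parallel to $a+a'$ and is thus orthogonal to $a-a'$. Now (iii) gives $\delta(z)\ge3$, a contradiction.

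In case 3, (iii) gives $\delta(z)\ge3$. Suppose that $\delta(z)=3$. Then $|I(z)|=4$, and $|I(x^\beta)|=2$ at successors. Let $I(x^\beta)=\{i,j\}$. The residuals $r_i,r_j$ are still equal at $x^{\beta+1}$, and by (ii) another index is active there. Hence $I(x^{\beta+1})=I(z)\setminus\{i,j\}$. In the same way $I(x^{\beta+2})=\{i,j\}$. Thus $r_i=r_j$ at both ends of the step from $x^{\beta+1}$, and $\langle a_i-a_j,g^{\beta+1}\rangle=0$. This contradicts (ii). □

Now let $\ell\ge\omega^k$ with $k\ge2$, and put $z=x^{\omega^k}$. Apply Lemma 3.3 at the ordinals $\omega^{k-1}N$ for large integers $N$, and then Lemma 3.2(i). In the three cases we obtain $\delta(z)\ge k+1$, $k+2$ and $2k+1$, respectively. Since $\delta(z)\le n$, assertions 1 and 2 follow.

In case 3, if $v(z)=0$, then $\delta(z)\le n-1$ by (H3). If $v(z)>0$, Lemma 3.3 applies at $z$ itself. Either way $2k+2\le n$, which proves the bound for $n\ge4$. Finally, $\ell>\omega$ implies $\delta(x^\omega)\ge4$, which is impossible for $n\le3$. □

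## 4. Traps and their concatenation

It is convenient to construct examples without the restriction $\tau\le v(x)$. A *free run* uses the direction of rule (D), minimizes $v$ over the whole ray, and passes to limits as before.

Call a step in direction $-g$ *sharp* if there are indices $i,j$, active at its end point, with

$$\langle a_i,g\rangle>0>\langle a_j,g\rangle.$$

A point of the line with such active indices is the unique minimizer of $v$ on that line. We identify the end points of free steps by this criterion.

A *trap of length $\alpha$* is a finite family $A$ of normals with $0\notin\mathrm{co}A$, together with a point $\xi$, such that the free run from $\xi$ for $v(x)=\max_{a\in A}\langle a,x\rangle$ makes sharp steps and satisfies $x^\alpha=0$. Estimate (5) holds for these steps. Hence the run is bounded and $\sum_{\beta<\alpha}\tau^\beta<\infty$. The *exit vector* of the trap is the vector $g$ of rule (D) at the origin.

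**Lemma 4.1.** *Let $(A_s,\xi_s)$, $s=\overline{1,N}$, be traps in $R^n$ of the same infinite length $\alpha$. Suppose that their exit vectors $g_s$ are positive multiples of one vector and that*

$$\langle a,g_s\rangle<1\quad\text{for } a\in A_{s'},\ s'>s.\tag{7}$$

*Then some strictly feasible system with the normals of $A_1,\dots,A_N$ has a (D)-run with $\ell>\alpha N$.*

*Proof.* For small $\epsilon>0$ put

$$z_N=\epsilon^Ng_N,\qquad z_s=z_{s+1}+\epsilon^{s+2}\xi_{s+1}+\epsilon^sg_s\quad(s<N).$$

Consider the system whose $s$-th block is

$$\langle a,x-z_s\rangle+\epsilon^s\le0,\qquad a\in A_s.\tag{8}$$

Every normal has a positive inner product with every $g_s$, so the system is strictly feasible.

Fix a large $K$ and let $x\in U_s=z_s+K\epsilon^{s+1}B_n$. The residuals of block $s$ equal $\epsilon^s(1+O(\epsilon))$. Since $z_s=\epsilon^s(g_s+O(\epsilon))$, those of a later block equal $\epsilon^s(\langle a,g_s\rangle+O(\epsilon))$. Those of an earlier block $s'$ equal

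$$\epsilon^{s'}(1-\langle a,g_{s'}\rangle)-\sum_{s'<j<s}\epsilon^j\langle a,g_j+\epsilon\xi_j\rangle+O(\epsilon^{s+1})\le O(\epsilon^{s+1}).$$

By (7), for small $\epsilon$ only indices of block $s$ can be active in $U_s$.

The run from $z_s+\epsilon^{s+1}\xi_s$ is therefore a translate of the $s$-th trap's run, scaled by $\epsilon^{s+1}$. Indeed, that copy stays in $U_s$, and its step-lengths are $O(\epsilon^{s+1})$ while $v\ge\epsilon^s$. After $\alpha$ steps it arrives at $z_s$, where $v=\epsilon^s>0$.

All residuals decrease along $-g_s$, so the next step is full. For $s<N$ it ends at $z_{s+1}+\epsilon^{s+2}\xi_{s+1}$. Thus the run from $z_1+\epsilon^2\xi_1$ passes through all $N$ traps before it reaches a solution. □

Each line search in this proof has a unique minimizer. The lower bounds below therefore do not depend on the tie convention in (4).

## 5. Generic systems of linear inequalities

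We now show that the third bound of Theorem 3.1 is sharp on open sets of data.

**Theorem 5.1.** *Let $n\ge4$, $k=\lfloor n/2\rfloor-1$ and $N\ge1$. Consider pairs consisting of a system of $N(2k+3)$ inequalities in $R^n$ with unit normals and an initial point. There is a nonempty open set of such pairs on which:*

1. *the system is generic and strictly feasible;*
2. *the (D)-run has $\ell>\omega^kN$;*
3. *its first $\omega^kN$ steps also obey rule (E), for a suitable choice of the omitted index at points with $n+1$ active indices.*

*If $n$ is odd or $N=1$, no such choice arises in these steps, so every (E)-run has $\ell>\omega^kN$. If $n$ is odd and $N=1$, the system is square, and the Gram matrix of its normals can be taken arbitrarily close to the identity.*

*Proof.* Call an index set $S$ *good* if its normals are linearly independent and the least-norm solution of $\langle a_i,g\rangle=1$, $i\in S$, has the form $g=\sum_{i\in S}\lambda_ia_i$ with all $\lambda_i>0$. At a point with a good active set, rules (D) and (E) both give this $g$. Goodness is an open condition on the Gram matrix $G$ of the normals.

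The residuals along a free run depend only on the *data* $(G,r)$, where $r$ is the initial residual vector. Replacing $r$ by $sr+s'\mathbf 1$, with $s>0$, preserves the active sets and multiplies all step-lengths by $s$.

A trap of length $\alpha$ with unit normals is *stable* if the following holds for all systems with unit normals, in any dimension, and all initial points, whose data lie in some open neighbourhood of the data of the trap.

- The free run makes $\alpha$ sharp steps, each from a point with a good active set, and arrives at a point where all indices are active.
- The vector $y=\sum_{\beta<\alpha}\tau^\beta\lambda^\beta$ is finite and continuous in the data. Here $\lambda^\beta\ge0$ is the coefficient vector of $g^\beta$.

Such a run ends at $x^0-\sum_iy_ia_i$ and stays within distance $\sum_iy_i$ of $x^0$.

A stable trap in $R^m$ is *extendable* if its normals $a_0,\dots,a_{m-1}$ form a basis, all nonempty index sets are good, and its first two points $\xi,\xi^1$ satisfy

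$$I(\xi)=\{0\},\qquad I(\xi^1)=\{1,2\},\qquad\langle a_0,\xi^1\rangle<0.\tag{9}$$

Its exit vector $d$ is determined by $\langle a_i,d\rangle=1$ for all $i$.

The following lemma adds two inequalities that send the run through a given trap infinitely many times.

**Lemma 5.2.** *Take an extendable trap in $R^m$ with Gram matrix $G$, exit vector $d$ and length $\alpha\in\{2,\omega,\omega^2,\dots\}$. For every sufficiently small $\eta>0$, one can add two unit normals $a_+,a_-$ and obtain a stable trap of length $\alpha\omega$ of either of the following kinds.*

*(a) An extendable trap in $R^{m+2}$ with Gram matrix $\mathrm{diag}(G,1,1)+O(\eta)$.*

*(b) A trap in $R^{m+1}$ in which the indices other than $+$ form a good set. The vector $g$ of this set is the exit vector, and*

$$\|g\|^2=\|d\|^2+1+O(\eta),\qquad 1<\langle a_+,g\rangle=1+O(\eta).$$

*Proof.* Scale $\xi$ so that $\langle a_0,\xi^1\rangle=-1$, and write $\xi^1=\xi-\tau^0a_0$. Put $u=\xi+2d$, so that $\langle a_0,u\rangle=\tau^0+1$.

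The vector $a_1-a_2$ is orthogonal to $d$ and $\xi^1$. It is not orthogonal to $a_0$, because the first step is sharp. Also $\xi^1$ is not a multiple of $d$, by (9). Hence $a_0,\xi^1,d$ are linearly independent, and so are $a_0,u,d$. Choose $w\in R^m$ with

$$\langle w,a_0\rangle=\langle w,u\rangle=0,\qquad\langle w,d\rangle>|\langle u,d\rangle|.\tag{10}$$

Let $e_+,e_-$ be unit vectors orthogonal to $R^m$. In case (a) take them orthogonal and put $e=e_++e_-$. In case (b) take $e_+=e_-=e$. In both cases $\langle e_\pm,e\rangle=1$. Define

$$a_\pm=\zeta e_\pm-\eta u\pm\eta w,\qquad\zeta=\sqrt{1-\eta^2(\|u\|^2+\|w\|^2)},$$

and put

$$c=\tfrac12(a_++a_-)=\zeta e/\|e\|^2-\eta u.$$

The vectors $a_\pm$ have unit length. Their difference is nonzero and orthogonal to $a_0,u,e$ and $c$. For bounded $x\in R^m$ and $\chi\in R$,

$$r_\pm(x+\chi e)=\chi+O(\eta).\tag{11}$$

Every normal has inner product $1+O(\eta)$ with $d+e$, so the origin is outside their convex hull. We call the original indices *old*. A sharp step of the old system remains a step of the new one whenever $r_\pm$ lie below the old maximum at both of its ends.

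*Entrance.* Start at $\tilde\xi=\xi+d/2+e/4$. Along the translated old run the old maximum is at least $1/2$, while $r_\pm=1/4+O(\eta)$. After $\alpha$ steps we reach $d/2+e/4$, where exactly the old indices are active.

The next direction is $-d$. At $e/4$ the active set is $\{+,-\}$, and (10) gives

$$\langle a_+,d\rangle>0>\langle a_-,d\rangle.\tag{12}$$

So this step is sharp and ends at $e/4$.

*Loop.* We show that the run returns from the ray $\{he\mid h>0\}$ to the same ray, closer to the origin. By homogeneity it suffices to consider one value of $h$. Define $\chi$ and $h$ by

$$\zeta\chi-\eta\|u\|^2=\tau^0+1,\qquad h=\chi+\frac{\zeta}{\eta\|e\|^2}.$$

The loop has four parts.

1. At $he$ the active set $\{+,-\}$ is good, and $g$ is a positive multiple of $c$. At the point $he-c/\eta=u+\chi e$ the active set is $\{0,+,-\}$, by the choice of $\chi$. Since $\langle a_\pm,c\rangle>0>\langle a_0,c\rangle$, the step is sharp and ends there.

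2. The set $\{0,+,-\}$ is good. Indeed, $a_+-a_-$ is orthogonal to $a_0$ and $c$, and the vector of this set is
$$g=(1+O(\eta))a_0+(\|e\|^2+O(\eta))c=a_0+e+O(\eta).$$
Along $-g$ the equality $r_1=r_2$ occurs at $\tau=\tau^0+O(\eta)$, that is, at a point
$$x'=\xi^1+2d+e+O(\eta).$$
There the old maximum exceeds $2$ and $r_\pm=1+O(\eta)$. Hence $I(x')=\{1,2\}$. The numbers $\langle a_i,g\rangle=\langle a_i,a_0\rangle+O(\eta)$, $i=1,2$, have opposite signs, so the step is sharp and ends at $x'$.

3. For the old system, $x'$ is the first iterate from $x'+\tau^0a_0$. The old residual vector at the latter point is $r(\xi)+2\cdot\mathbf 1+O(\eta)$. By stability, the old run continues from $x'$, uniformly bounded as $\eta\to0$, to a point $sd+\chi'e$ with $s=2+o(1)$ and $\chi'=1+O(\eta)$. Throughout, the old maximum is at least $s$, so the new indices stay inactive by (11).

4. By (12), a sharp step along $-d$ leads to $\chi'e$.

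The ratio $q=\chi'/h$ belongs to $]0,1[$ for small $\eta$. The loop therefore repeats at the scales $q^j$, and the run converges to the origin. One loop has $4$ steps if $\alpha=2$, and $\alpha+1$ steps otherwise. The total length is $\alpha\omega$.

*Stability.* Fix $\eta$ and perturb the data. The old runs in the entrance and in part 3 persist by stability of the old trap. Their end data vary continuously. The bound $\sum_i y_i|\langle a_\pm,a_i\rangle|$ for the variation of $r_\pm$ keeps the new indices inactive during these runs.

Each remaining step of the entrance and the first loop starts from a good set, whose residuals stay equal along the step. Its end point is determined by one linear equation in $\tau$ with nonzero coefficient, namely $r_+=r_-$, $r_0=r_+$ or $r_1=r_2$. All other requirements are strict inequalities. These finitely many steps therefore persist and depend continuously on the data.

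At the start and at the end of the perturbed loop, all old residuals have one common value, and $r_+=r_-$ have a larger one. The loop multiplies the gap between the two values by a factor $q'\in\,]0,1[$ that is continuous in the data. Up to a multiple of $\mathbf 1$, the final residual vector is thus exactly $q'$ times the initial one. All later loops are scaled copies of the first, and all indices are active in the limit. Moreover,

$$y=y_{\rm entrance}+(1-q')^{-1}y_{\rm first\ loop}$$

is continuous in the data. The new trap is stable.

In case (a), the Gram matrix has the stated form, so all nonempty index sets are good. Conditions (9) hold for $\tilde\xi$, with $\langle a_0,\tilde\xi^1\rangle=-1/2$.

In case (b), solving $\langle a_i,g\rangle=1$ for $i\ne+$ gives $g=d+(1+O(\eta))e$. This is a positive multiple of $a_-$ plus a vector $d+O(\eta)$ of $R^m$, so these indices form a good set. Finally, $\langle a_+,g\rangle=1+2\eta\langle w,d\rangle>1$. Hence $g$ is the exit vector. □

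To start the induction, take unit vectors in $R^3$ with

$$\langle a_0,a_1\rangle=\eta,\qquad\langle a_0,a_2\rangle=-2\eta,\qquad\langle a_1,a_2\rangle=0,$$

where $\eta>0$ is small. The free run from $\xi=2a_0+a_1+a_2$ passes through $\xi^1=a_1+a_2$ to $0$, with residual vectors

$$(2-\eta,\,1+2\eta,\,1-4\eta),\qquad(-\eta,\,1,\,1),\qquad(0,0,0).$$

Both steps are sharp. They persist under perturbation, their end points being determined by $r_1=r_2$ and by $r_0=r_1$. This is an extendable trap of length $2$. Repeated use of Lemma 5.2(a) gives extendable traps of length $\omega^j$ in $R^{2j+3}$, $j\ge1$, with Gram matrices arbitrarily close to the identity.

A small change of the Gram matrix of an extendable trap gives another one: keep the initial residual vector, and then translate the run along the new vector $d$ so that it ends at $0$. The derivative of $\|d\|^2=\langle\mathbf 1,G^{-1}\mathbf 1\rangle$ with respect to $G_{01}=G_{10}$ is $-2\lambda_0\lambda_1\neq0$, where $\lambda=G^{-1}\mathbf 1$. In each of the dimensions $3,5,7,\dots$ we can therefore choose $N$ such traps with $\|d_1\|<\dots<\|d_N\|$.

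If $n=2k+3$, take these traps in $R^n$. If $n=2k+2$, take them in $R^{n-1}$ and apply Lemma 5.2(b) to each, with $\eta$ small. In both cases we obtain stable traps of length $\omega^k$ with $2k+3$ normals each. Rotate them so that their exit vectors point in the same direction. For $a\in A_{s'}$ and $s'>s$ we have

$$\langle a,g_s\rangle=\langle a,g_{s'}\rangle\,\|g_s\|/\|g_{s'}\|<1.$$

Lemma 4.1 gives a (D)-run with $\ell>\omega^kN$.

In that lemma take $K$ larger than $\|\xi_s\|+\sum_iy_i+1$ for each trap, and then fix $\epsilon$. Perturb system (8) and the initial point slightly. By stability, the passage through block $s$ persists, remains in $U_s$, and has a continuously varying end point. The other blocks stay inactive in $U_s$.

The exit vector is given by the same good set as before, because in case (b) the inequality $\langle a_+,g\rangle>1$ is strict. The following full step therefore also varies continuously. Induction on $s$ proves assertion 2 on an open set.

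Assertion 3 holds because every active set used is good, except at the ends of traps of kind (b), where rule (E) may omit the index $+$. Strict feasibility is an open condition, and intersecting with the open dense set of generic systems gives assertion 1. □

**Example 1**

For $n=4$ and $N=1$ the construction gives five inequalities. After two initial steps the active sets repeat the cycle

$$\{0,1,2\}\to\{+,-\}\to\{0,+,-\}\to\{1,2\}\to\{0,1,2\}.$$

The iterates converge to a point where all five inequalities are violated by the same amount, and this persists under small perturbations. By Theorem 3.1, four is the least dimension in which rule (E) can fail to converge to a solution of a generic consistent system.

## 6. Arbitrary systems of linear inequalities

Without genericity, rule (D) can gain a factor $\omega$ from each additional dimension.

**Theorem 6.1.** *Let $n\ge2$ and $N\ge1$. There is a strictly feasible system in $R^n$ that has a (D)-run with $\ell>\omega^{n-1}N$. There is also a strictly feasible system with unit normals in $R^{n+1}$ that has such a run.*

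*Proof.* We first construct a single trap.

**Lemma 6.2.** *For every $n\ge2$ there is a trap $(A,\xi)$ in $R^n$ of length $\omega^{n-1}$ with the following properties. The differences of its normals span $R^n$. If $p$ is the least-norm point of $\mathrm{co}A$, there are $j,l\in I(\xi)$ with $\langle a_j,p\rangle<\langle a_l,p\rangle$.*

*Proof.* For $n=2$ we use the example from [6], with

$$A=\{(\pm2,3),(\pm5,2)\},\qquad\xi=(1,3),\qquad p=(0,2).$$

The normals active at $\xi$ are $(5,2)$ and $(2,3)$, and their inner products with $p$ are $4$ and $6$. The least-norm point of the segment between them is $(2,3)$. A sharp step leads to $(-1/3,1)$, where $(-2,3)$ and $(-5,2)$ are active. By symmetry and homogeneity, the run reaches $0$ in $\omega$ steps.

Suppose that the lemma holds in $R^n$. Scale $\xi$ so that $v(\xi)=1/4$. Since $\langle a_i,p\rangle\ge\|p\|^2>0$ for all $i$, we can choose positive numbers $t,\gamma$ with

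$$t\langle a_j,p\rangle<\tfrac12<t\langle a_l,p\rangle,\qquad 1-t\|p\|^2<\gamma<1.\tag{13}$$

The vectors $\xi,p$ are linearly independent, because $a_j-a_l$ is orthogonal to $\xi\ne0$ but not to $p$.

For small $\eta>0$, lift the old normals to $\tilde a_i=(a_i,\eta)\in R^{n+1}$. Put

$$\tilde p=(p,\eta),\quad X=(0,1/\eta),\quad P=X-t\tilde p,\quad Q=(\xi,1/(4\eta)),\quad c=\tfrac43\gamma\eta^2(P-Q).$$

Let $f=(f',t\eta^2)$, where $f'\in\mathrm{span}\{p,\xi\}$ is determined by

$$\langle f',p\rangle=\eta-t\eta^3,\qquad\langle f',\xi\rangle=-t\eta/4.$$

Then $f'=O(\eta)$, $\langle f,\tilde p\rangle=\eta$, and $f$ is orthogonal to $P$, $Q$ and $c$.

Add the normals $a_\pm=c\pm f$. Their last coordinates are $\gamma\eta+O(\eta^2)>0$, so the origin is outside the convex hull of the new family. At a point $(x,s/\eta)$ with $x,s$ bounded, the residuals are

$$r_i=\langle a_i,x\rangle+s,\qquad r_\pm=\gamma s+O(\eta).\tag{14}$$

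At $X$ exactly the old indices are active, so the run moves along $-\tilde p$. At $P$ the old residuals are at most $1-t\|p\|^2$, and $r_+=r_-=\gamma+O(\eta)$. Hence $I(P)=\{+,-\}$. Since $\langle a_\pm,\tilde p\rangle=\pm\eta+O(\eta^2)$, the step is sharp and ends at $P$.

The least-norm point of the segment $[a_-,a_+]$ is $c$, so the run next moves towards $Q$. At $Q$ the active set is $I(\xi)$. For $i=j,l$,

$$\langle\tilde a_i,P-Q\rangle=\tfrac12-t\langle a_i,p\rangle-t\eta^2.$$

By (13) these two numbers have opposite signs. The step is sharp and ends at $Q$.

Write the steps of the old run as $x^{\beta+1}=x^\beta-\sigma^\beta p^\beta$, where $p^\beta$ is the least-norm point of the convex hull of the active normals. The sum $T=\sum_\beta\sigma^\beta$ is finite. After lifting, $p^\beta$ becomes $(p^\beta,\eta)$, and $\langle a_i,p^\beta\rangle$ increases by $\eta^2$. These inner products take finitely many values, so for small $\eta$ all the nonzero ones keep their signs.

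The run from $Q$ therefore repeats the old run in its first $n$ coordinates, with sharp steps. Meanwhile $s$ decreases from $1/4$ to $q=1/4-\eta^2T$. The old maximum stays at least $q$, so the new indices remain inactive by (14).

The run has thus gone from $X$ to $qX$ in $\omega^{n-1}$ steps. By homogeneity it reaches $0$ in $\omega^n$ steps, and so does the run from $P$.

The differences of the normals active at $X$ span $R^n\times\{0\}$. The difference $2f$ of those active at $P$ has a nonzero last coordinate. Together they span $R^{n+1}$, so they cannot all be orthogonal to the least-norm point of the new convex hull. Hence $X$ or $P$ is an initial point with the required property. □

Let $(A,\xi)$ be this trap and $g$ its exit vector. Multiplying the normals by $\kappa^s$, where $\kappa>0$, leaves the points of the free run unchanged and turns the exit vector into $\kappa^{-s}g$. For small $\kappa$ the traps $(\kappa^sA,\xi)$, $s=\overline{1,N}$, satisfy (7). Lemma 4.1 gives the first assertion.

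For the second, multiply all inequalities of the resulting system by one positive constant so that $\|a_i\|<1$. This does not change the run. Replace each inequality by the pair

$$\langle a_i,x\rangle\pm\sqrt{1-\|a_i\|^2}\;x_{n+1}-b_i\le0.$$

The new system is strictly feasible and has unit normals. On the hyperplane $x_{n+1}=0$ the function $v$ is unchanged, and the active normals occur in symmetric pairs. Rule (D) there gives $(g,0)$, where $g$ is the vector for the original system. The run is therefore reproduced in this hyperplane. □

Every ordinal below $\omega^{k+1}$ is smaller than $\omega^kN$ for some integer $N$. Theorems 3.1, 5.1 and 6.1 thus give the three least upper bounds stated in the Introduction. For rule (D) restricted to generic systems with $n\ge4$, they show only that the least upper bound lies between $\omega^{\lfloor n/2\rfloor}$ and $\omega^{n-1}$. We have not determined it.
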